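\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\N{\mathbf N}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H\hspace{-3pt}}
\newtheorem*{conjecture}{Planted clique conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Limits of variable selection with instrumental variables]{Statistical and computational limits of variable selection with instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62J05, 62C20, 68Q17}
\keywords{Endogeneity, Variable selection, Focused GMM, Many instruments, Posterior contraction, Planted clique}

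\begin{abstract}
Focused GMM rests on the premise that every small set of endogenous regressors is identified by a small part of the available instruments. We study what this premise delivers, with and without a limit on computing time. Suppose that $s$ out of $p$ regressors are active, and that each regressor has $k\gtrsim\log p$ instruments of joint strength $\kappa$. A quasi-posterior that compares models in pairs attains the minimax squared error $s\log p/(n\kappa^2)$ for all $k$ up to $n\kappa^2/s$. An algorithm with nearly linear running time attains $s\sqrt{k\log p}/(n\kappa^2)$, the level at which Anderson--Rubin statistics detect violated moments. Our main result is that, under the planted clique conjecture, no polynomial-time method improves the second rate by more than a constant factor, provided that $n\kappa^2\log p=o(s^2)$, $\kappa^2\log p=o(1)$, and $p$ is a power of $s$ greater than two. The barrier holds for Gaussian data with independent regressors and an asymptotically orthogonal first stage. Likewise, the cost of selecting instruments in a sparse first stage is avoidable statistically but not computationally. In these regimes no posterior distribution with optimal contraction can be sampled in polynomial time.
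\end{abstract}

\maketitle

\section{Introduction}
Sparse linear regression with a well-conditioned exogenous design involves no conflict between accuracy and computation. The lasso attains the minimax rate, and suitable spike-and-slab posteriors can be sampled by rapidly mixing Markov chains \cite{YWJ}. When the regressors are correlated with the error, one turns to the instrumental variable (IV) model
\[
\PE[w_i(y_i-x_i'\theta)]=0,\qquad i=1,\ldots,n,
\]
with a response $y_i$, regressors $x_i\in\R^p$ and instruments $w_i\in\R^q$. We ask whether accuracy and computation remain compatible in this model when $p$ and $q$ exceed $n$.

Fan and Liao \cite{FL} proposed focused GMM, which judges a candidate model by the instruments attached to its own regressors. Sabnis, Atchad\'e and Dovonon \cite{SAD}, our starting point, built a quasi-posterior and a sampler on this idea. They also formulated a natural identification condition: every sparse model is identified by its own instruments. Other approaches constrain the sample moments in supremum norm \cite{GT,BHN}, or penalize both stages of two-stage least squares \cite{LFL,Zhu,GLT}. The supremum norm estimators have optimal rates when $s$ regressors are identified by $O(s)$ strong instruments. Their bounds on the squared error grow linearly with the number of instruments over which the identifying information is spread. Such spreading is common in applications, the interacted quarter-of-birth instruments of \cite{AK91} being the usual example.

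With few regressors the effect of many instruments is well understood. The Anderson--Rubin test \cite{AR} with $k$ instruments needs a noncentrality of order $\sqrt k$. Under strong identification, score and likelihood ratio tests avoid this loss by learning from the first stage in which direction to look \cite{Kle,Mor}. We show that when the active regressors are unknown, this improvement remains statistically possible but can become computationally infeasible.

We make three contributions. First, we construct a quasi-posterior that contracts at the minimax rate under the population version of the condition of \cite{SAD} (Theorems \ref{thm:post} and \ref{thm:minimax}). A logarithmic factor separates the two bounds only when a model has more instruments than the effective sample size. Second, we give a fast algorithm whose squared error grows like $\sqrt k$ rather than $k$ (Theorem \ref{thm:alg}). Third, and this is the main result, we prove under the planted clique conjecture that this algorithm is optimal up to a constant among polynomial-time methods, when the effective sample size is below $s^2$ and the instruments are at least logarithmically weak (Theorem \ref{thm:hard}). The results cover both instruments assigned to regressors in advance and instruments that must be selected from the data.

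Known barriers for sparse regression such as \cite{ZWJ,GA} use ill-conditioned designs. Ours occurs with an identity design covariance, valid instruments, and a first stage whose condition number tends to one. Planted clique reductions in statistics go back to \cite{BR,MW}. The closest is that of Gao, Ma and Zhou \cite{GMZ} for sparse canonical correlation; see also \cite{XH}, which relates that problem to testing linear functionals in regression. An IV model adds two difficulties. The rank condition must hold in every sparse direction. Moreover, the response reveals which instruments matter, and a sharp bound requires it to reveal as much as possible short of solving the problem. We know of no earlier matching upper and lower bounds for polynomial-time estimation in this model.

Section \ref{sec:model} introduces the model, the quasi-posterior and the statistical results. Section \ref{sec:comp} treats computation. Section \ref{sec:design} describes the hard designs, and Section \ref{sec:proofs} contains the proofs.

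\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[p]=\{1,\ldots,p\}$. A model is a set $\delta\subset[p]$, its indicator vector is $\mathbf 1_\delta$, and $\R^p_\delta$ is the set of vectors supported in $\delta$. The map $\mathsf H_j$ keeps $j$ coordinates of largest absolute value and sets the others to zero. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $L$ below and may change from line to line.

\section{Model and Method}\label{sec:model}
We observe $z=(y,X,W)$ with rows $(y_i,x_i',w_i')$, where $n\le p\le q$ and $n$ is a multiple of four.

\begin{assumption}\label{H1}
The observations are i.i.d., and $y_i=\pscal{x_i}{\theta_\star}+\epsilon_i$ with $\PE(\epsilon_iw_i)=0$. The support $\delta_\star$ of $\theta_\star$ has at most $s$ elements, and $\|\theta_\star\|\le1$. Both $v=w_i$ and $v=(\epsilon_i,x_i)$ satisfy $\PE e^{\pscal uv}\le e^{9\|u\|^2/2}$ for all $u$.
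\end{assumption}

The numerical constants only fix the scale. Heteroskedasticity is allowed, and no covariance matrix is assumed known. The instruments are divided into $q/k$ known groups of size $k$. Let $\Psi\eqdef\PE(w_ix_i')$. For a set $T$ of groups, a subscript $T$ selects the corresponding rows. Fix an integer $L\ge2$ and set $\bar s\eqdef131L^4s$. Assume that $\bar s\le p$, $\bar s\le g\le q/k$ and $0<\kappa\le1/L$.

\begin{assumption}\label{H2}
For every $\delta$ with $|\delta|\le\bar s$ there is a set $T_\delta$ of at most $g$ groups such that
\[
\kappa\|u\|\le\|\Psi_{T_\delta}u\|\le\|\Psi u\|\le L\kappa\|u\|\qquad\text{for all }u\in\R^p_\delta.
\]
\end{assumption}

The first inequality is the population form of the restricted eigenvalue condition in \cite{SAD}, whose $\bar t$ is our $gk$. The last makes $n\kappa^2$ the effective sample size, or concentration parameter. Two special cases are of main interest.
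\begin{itemize}
\item[(F)] \emph{Focused design.} Each regressor has its own group of $k$ instruments: $q=pk$, $g=\bar s$ and $T_\delta=\delta$.
\item[(U)] \emph{Unassigned instruments.} Here $k=1$, $q\ge2p$, $g\ge2\bar s$, and the sets $T_\delta$ are unknown.
\end{itemize}
With $\ell\eqdef\log(pq)$, our results are expressed through
\begin{equation}\label{eq:rates}
\rho^2\eqdef\frac{s\ell}{n\kappa^2},\qquad
r^2\eqdef\rho^2\Big(1+\frac{gk}{n\kappa^2}\Big),\qquad
\eta\eqdef\frac{g\sqrt{\ell(k+\ell)}}{n\kappa^2}.
\end{equation}
Note that $\rho^2\le\eta$ and $r^2\le\rho^2+\eta^2$. Hence $r^2=o(\eta)$ whenever $\eta\to0$ and either $k/\ell\to\infty$ or $g/s\to\infty$.

\begin{remark}
The quasi-posterior of \cite{SAD} cannot serve as our benchmark. Its quasi-likelihood is at most one, and equals one for the empty model, which has no instruments. The posterior probability of that model is therefore at least its prior probability. With inclusion probability $p^{-u-1}$, this is at least $1-p^{-u}$, whatever the data. So the contraction theorem of \cite{SAD} does not hold as stated. Its proof applies the eigenvalue bound for $\delta$ to $\theta-\theta_\star$, which need not lie in $\R^p_\delta$. This suggests comparing two models on the instruments of their union.
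\end{remark}

Split the sample into four equal parts. Let $\hat\Psi^h$ and $\hat m^h(\theta)$ be the averages of $w_ix_i'$ and $w_i(y_i-x_i'\theta)$ over part $h$. Define the split-sample Anderson--Rubin statistic
\[
U_T(\theta)\eqdef\pscal{\hat m^1_T(\theta)}{\hat m^2_T(\theta)}=\sum_{a\in T}U_{\{a\}}(\theta).
\]
Removing the many-instrument bias by cross products is a standard device \cite{AK95,MS}. It is combined with an $\ell_1$ penalty in \cite{Sch}, for a fixed number of regressors.

For $|\delta|\le2s$, put $\hat T_\delta=T_\delta$ if the sets $T_\delta$ are known. Otherwise let $\hat T_\emptyset=\emptyset$, and for $\delta\neq\emptyset$ let $\hat T_\delta$ maximize
\[
\min\big\{\pscal{\hat\Psi^3_Tu}{\hat\Psi^4_Tu}:\ u\in\R^p_\delta,\ \|u\|=1\big\}\qquad\text{over }|T|\le g.
\]
For $|\delta|\le s$ and $\theta\in\R^p_\delta$, we record the largest margin by which a competitor beats $(\delta,\theta)$:
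\[
\mathcal D(\delta,\theta)\eqdef\sup\Big\{\big[U_{\hat T_{\delta\cup\tilde\delta}}(\theta)-U_{\hat T_{\delta\cup\tilde\delta}}(\tilde\theta)\big]_+:\ |\tilde\delta|\le s,\ \tilde\theta\in\R^p_{\tilde\delta},\ \|\tilde\theta\|\le1\Big\}.
\]
The prior $\Pi_0$ draws $\delta$ with probability proportional to $p^{-2|\delta|}\mathbf 1\{|\delta|\le s\}$. It then draws independent $\N(0,1)$ coefficients on $\delta$ and sets the others to zero. The quasi-posterior is
\[
\Pi(\delta,\mathrm d\theta\mid z)\propto e^{-n\mathcal D(\delta,\theta)}\,\Pi_0(\delta,\mathrm d\theta).
\]
The idea of exponentiating a worst pairwise comparison comes from the $\rho$-posteriors of Baraud and Birg\'e \cite{BaBi}.

\begin{theorem}\label{thm:post}
Assume H\ref{H1}--H\ref{H2}. There are $c_0,M>0$ depending only on $L$ such that, if $\eta\le c_0$, then with probability at least $1-p^{-s}$,
\[
\Pi\big(\|\theta-\theta_\star\|>Mr\mid z\big)\le p^{-s}.
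\]
\end{theorem}
\begin{proof}See Section \ref{sec:pf:post}.\end{proof}

\begin{theorem}\label{thm:minimax}
Consider design \textup{(F)} or \textup{(U)} with $\eta\le1$ and $L\ge L_0$, an absolute constant. For every estimator $\hat\theta$ there is a Gaussian law satisfying H\ref{H1}--H\ref{H2} under which
\[
\PP\Big(\|\hat\theta-\theta_\star\|^2\ge c\Big[\frac{s\log(p/s)}{n\kappa^2}+\frac{sgk}{(n\kappa^2)^2}\Big]\Big)\ge\frac12.
\]
Without the second term, the bound holds for every $L\ge2$.
\end{theorem}
\begin{proof}See Section \ref{sec:pf:minimax}.\end{proof}

Suppose that $p\ge s^2$ and $q$ is polynomial in $p$. If $gk\le n\kappa^2$, the minimax squared error is of order $\rho^2$, the same as with one known instrument per regressor. This covers design (U) whenever $\eta\le c_0$. If $gk>n\kappa^2$, then $r^2$ is minimax up to a factor $\ell$.

\section{Polynomial-time computation and its limits}\label{sec:comp}

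\subsection{A refocusing algorithm}
The following version of iterative hard thresholding \cite{BD} keeps more than $s$ coordinates, as in \cite{JTK}. At each step it uses the groups whose moment conditions are most violated, whether or not their regressors have been selected. Start from $\theta=0$, and repeat the following two updates $\lceil8L^2\log n\rceil$ times.

\smallskip
\noindent\textbf{\textit{Instrument update:}} Let $T$ consist of the $g$ groups $a$ with the largest $U_{\{a\}}(\theta)$.

\noindent\textbf{\textit{Coefficient update:}} With $s'=65L^4s$, replace $\theta$ by
\[
\mathsf H_{s'}\big(\theta+(L\kappa)^{-2}(\hat\Psi^1_T)'\hat m^2_T(\theta)\big).
\]
Each iteration takes $O(nq)$ operations, and the sets $T_\delta$ are not used. Call the output $\hat\theta_{\rm RF}$.

\begin{theorem}\label{thm:alg}
Assume H\ref{H1}--H\ref{H2} and $\eta\le c_0$, with $c_0>0$ small enough depending on $L$. With probability at least $1-p^{-s}$, we have $\|\hat\theta_{\rm RF}-\theta_\star\|^2\le C\eta$.
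\end{theorem}
\begin{proof}See Section \ref{sec:pf:alg}.\end{proof}

\subsection{A matching lower bound}
Let $\mathcal G(N)$ be the law of a graph on $N$ vertices whose edges are present independently with probability $1/2$. Let $\mathcal G(N,s)$ be obtained by completing a uniformly chosen set of $s$ vertices to a clique. We use the conjecture in its usual form \cite{BBH,BB19}.

\begin{conjecture}
If $N\to\infty$ and $s=o(\sqrt N)$, then for every randomized polynomial-time test between $\mathcal G(N)$ and $\mathcal G(N,s)$, the sum of the two error probabilities has lower limit at least one.
\end{conjecture}

Following \cite[Remark 5.1]{GMZ}, we count elementary operations on real numbers and draws from standard univariate distributions as single steps. Parameter sequences are assumed computable in polynomial time.

\begin{theorem}\label{thm:hard}
Assume the planted clique conjecture. Consider a sequence of problems with $s\to\infty$ and $\eta\le1$, in design \textup{(U)} or in design \textup{(F)} with $k\ge2\ell$. Suppose that for some constants $\nu\in(0,1)$ and $A$,
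\begin{equation}\label{eq:regime}
sg\le p^{1-\nu},\qquad q\le s^A,\qquad\kappa^2\ell\to0,\qquad\frac{n\kappa^2\ell}{s^2}\to0.
\end{equation}
Then there are $c=c(L,\nu,A)>0$ and priors on Gaussian laws satisfying H\ref{H1}--H\ref{H2} with the following properties. Each law has $|\delta_\star|=s$ and $\theta_\star=\vartheta\mathbf 1_{\delta_\star}$, where $\vartheta$ is known and
\[
\|\theta_\star\|^2=s\vartheta^2\ge c\,\eta.
\]
When the law is drawn from the prior and the data from that law:
\begin{itemize}
\item[(a)] every randomized polynomial-time selector $\hat\delta$ with $|\hat\delta|=O(s)$ satisfies $|\hat\delta\cap\delta_\star|/s\to0$ in probability;
\item[(b)] every randomized polynomial-time estimator $\hat\theta$ satisfies
\[
\PP\big(\|\hat\theta-\theta_\star\|^2>(1-a)\|\theta_\star\|^2\big)\to1\qquad\text{for all }a\in(0,1).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{sec:pf:hard}.\end{proof}

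Under \eqref{eq:regime} and $\eta\le c_0$, the optimal orders of $n\kappa^2\|\hat\theta-\theta_\star\|^2$ are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Design&All estimators&Polynomial time\\\hline
(F), $2\ell\le k\le n\kappa^2/s$&$s\log p$&$s\sqrt{k\log p}$\\
(U)&$s\log p$&$g\log p$\\\hline
\end{tabular}
\end{center}
For larger $k$ in design (F), and $L\ge L_0$, the polynomial-time rate is the square root of the minimax rate, up to a logarithmic factor.

\begin{remark}
\begin{itemize}
\item \emph{Variable selection.} If all nonzero coefficients have size at least $\vartheta$, thresholding a vector $\theta$ at $\vartheta/2$ misclassifies at most $4\|\theta-\theta_\star\|^2/\vartheta^2$ regressors. In the first row of the table, $\Pi$ thus makes $o(s)$ mistakes once $n\kappa^2\vartheta^2\gg\log p$. The algorithm does so once $n\kappa^2\vartheta^2\gg\sqrt{k\log p}$. At a small multiple of the latter level, no efficient method finds a fixed fraction of the active regressors with a list of length $O(s)$.
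\item \emph{Markov chain Monte Carlo.} Suppose that $r^2=o(\eta)$. Consider a chain whose initialization and transitions take polynomial time. Its state after polynomially many steps is an estimator covered by part (b). Given the data, its law is therefore at total variation distance $1-o_{\PP}(1)$ from $\Pi(\cdot\mid z)$. The same holds for any posterior that contracts at a rate $o(\sqrt\eta)$, whatever its prior or likelihood.
\end{itemize}
\end{remark}

\subsection{The threshold $n\kappa^2\approx s^2$}
In design (F), the hard laws satisfy a further condition. Each regressor has an orthogonalized instrument, in the sense of \cite{BHN}, within its own group.

\begin{assumption}\label{H3}
For each $j\in[p]$ there is an unknown $\varphi_j\in\R^k$ with $\|\varphi_j\|\le1$ and $\Psi_{\{j\}}'\varphi_j=\kappa e_j$, where $e_j$ is the $j$th coordinate vector.
\end{assumption}

\begin{proposition}\label{prop:easy}
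In design \textup{(F)}, assume H\ref{H1}--H\ref{H3} and $s^2\ell+sk\le c\,n\kappa^2$ with $c$ small enough. Then a polynomial-time estimator satisfies $\|\hat\theta-\theta_\star\|\le C\rho$ with probability at least $1-p^{-s}$.
\end{proposition}
\begin{proof}See Section \ref{sec:pf:alg}.\end{proof}

On this class, for $\ell\ll k\le s\ell$, the last condition in \eqref{eq:regime} is thus sharp up to logarithms. The factor $\sqrt{k/\ell}$ disappears as $n\kappa^2$ passes $s^2$. Two questions remain open: the polynomial-time rate without H\ref{H3} when $n\kappa^2\gg s^2$, and the lower bound for constant $\kappa$. Theorem \ref{thm:hard} does allow $\kappa=1/\log p$.

\section{Endogeneity in a well-conditioned Gaussian design}\label{sec:design}
We now describe the laws in Theorem \ref{thm:hard}. Arrange the instruments as $p$ \emph{leading} coordinates followed by $p$ \emph{slots} of $d$ coordinates each. In design (F), group $j$ consists of leading coordinate $j$ and slot $j$, and we set $d=k-1$ and $m=1$. In design (U), we set $d=1$ and $m=\lfloor g/(2s)\rfloor$. The other $q-2p$ instruments of that design are independent standard normal variables, which we omit from the notation.

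Choose a set $S\subset[p]$ of size $s\ge4$. Give each $j\in S$ a set $B_j$ of $m$ slots, these sets being disjoint, with $B_j=\{j\}$ in design (F). Choose a unit vector $f_j\in\R^{pd}$ whose entries are $\pm(md)^{-1/2}$ on $B_j$ and zero elsewhere. The prior is the uniform distribution of $\Omega=(S,(B_j,f_j)_{j\in S})$.

Let $F_S\in\R^{pd\times p}$ have column $f_j$ for $j\in S$ and zero columns otherwise. Put
\[
K_S=\frac{\mathbf 1_S\mathbf 1_S'-\operatorname{diag}(\mathbf 1_S)}{s-1},\qquad
\Psi=\sqrt2\,\kappa\begin{pmatrix}I_p-K_S\\F_SK_S\end{pmatrix},\qquad
\theta_\star=\vartheta\mathbf 1_S,
\]
where $s\vartheta^2\le1$. The observations are generated by
\begin{equation}\label{eq:hard}
(x_i,y_i)\sim\N(0,I_{p+1}),\qquad w_i\mid x_i,y_i\sim\N(\Psi x_i+\Psi\theta_\star y_i,\ I).
\end{equation}

\begin{lemma}\label{lem:design}
This law satisfies H\ref{H1}--H\ref{H2}, and also H\ref{H3} in design \textup{(F)}.
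\end{lemma}
\begin{proof}
We have $\PE(w_ix_i')=\Psi$ and $\PE(w_iy_i)=\Psi\theta_\star$, so $\PE(\epsilon_iw_i)=0$. The eigenvalues of $K_S$ are $1$, $0$ and $-1/(s-1)$. Hence those of $\Psi'\Psi=2\kappa^2[(I-K_S)^2+K_S^2]$ lie between $2\kappa^2$ and $2\kappa^2(s^2+1)/(s-1)^2\le4\kappa^2$. In particular $\|\Psi\|\le L\kappa\le1$. The covariance matrices of $w_i$ and $(\epsilon_i,x_i)$ are then at most $3I$, which gives H\ref{H1}.

For $u\in\R^p$ let $v=K_Su$, which vanishes outside $S$. Leading coordinate $j$, together with the slots $B_j$ if $j\in S$, contributes
\[
2\kappa^2\big[(u_j-v_j)^2+v_j^2\big]\ge\kappa^2u_j^2
\]
to $\|\Psi u\|^2$. Summing over $j\in\delta$ gives H\ref{H2}. In design (U) this uses at most $\bar s+sm\le g$ instruments. For H\ref{H3}, take $\varphi_j=(1,f_j)/\sqrt2$ if $j\in S$, with $f_j$ restricted to its slot, and $\varphi_j=(1,0)/\sqrt2$ otherwise.
\end{proof}

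Here confounding cancels the effect of the regressors, so that $y_i$ is independent of $x_i$. Since $K_S\mathbf 1_S=\mathbf 1_S$, we also have
\begin{equation}\label{eq:b}
\PE(w_iy_i)=\Psi\theta_\star=\sqrt2\,\kappa\vartheta\begin{pmatrix}0\\F_S\mathbf 1_S\end{pmatrix}.
\end{equation}
The leading instruments, whose relevance is easy to see, are thus uncorrelated with the response. The signal lies along the directions $f_j$, which are visible in the first stage of $\sum_{j\in S}x_{ij}$. Forming that sum requires knowing $S$. Endogeneity is essential to the difficulty: with the same regressors and an independent error, the lasso would attain squared error of order $s\log p/n$.

As an example, take design (F) with $p=n^2$, $s=n^{3/5}$, $k=n^{2/5}$ and $\kappa=1/\log n$. Up to logarithms, the minimax squared error is $n^{-2/5}$ and the best polynomial-time squared error is $n^{-1/5}$. By \eqref{eq:b}, bounds based on the supremum norm sensitivities of \cite{GT,BHN} are at best of order $sk\ell/(n\kappa^2)$, which does not tend to zero.

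\section{Proofs}\label{sec:proofs}
We use Bernstein's inequality and standard net arguments; see \cite[Chapters 2 and 4]{Ver}. We also use the following bound \cite{DS}. An $a\times b$ standard Gaussian matrix with $a\ge b$ has all its singular values within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

\subsection{Proof of Theorem \ref{thm:post}}\label{sec:pf:post}
Write $\xi^h=\hat m^h(\theta_\star)$ and $\Delta=\theta_\star-\theta$, so that $\hat m^h(\theta)=\xi^h+\hat\Psi^h\Delta$.

\begin{lemma}\label{lem:dev}
Assume H\ref{H1}--H\ref{H2} and $\bar s\ell\le t\le n$. Let $\mathcal T$ be a nonrandom family of at most $e^t$ sets, each of at most $g$ groups. Set
\[
\alpha=\sqrt{t(gk+t)}/n,\qquad\beta=L\kappa\sqrt{t/n}+\alpha.
\]
With probability at least $1-e^{-t}$, for all $T\in\mathcal T$ and all $\bar s$-sparse $u,v$,
\begin{align}
|\pscal{\xi^1_T}{\xi^2_T}|&\le C\alpha,\label{eq:d0}\\
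|\pscal{\xi^1_T}{\hat\Psi^2_Tu}|+|\pscal{\hat\Psi^1_Tu}{\xi^2_T}|&\le C\beta\|u\|,\label{eq:d1}\\
|\pscal{\hat\Psi^1_Tu}{\hat\Psi^2_Tv}-\pscal{\Psi_Tu}{\Psi_Tv}|&\le C\beta\|u\|\|v\|.\label{eq:d2}
\end{align}
\end{lemma}
\begin{proof}
Fix $T$ and a set $J$ of $\min(2\bar s,p)$ regressors. Let $\Gamma=(0,\Psi_{T,J})$, $\hat\Gamma^h=(\xi^h_T,\hat\Psi^h_{T,J})$ and $E^h=\hat\Gamma^h-\Gamma$. These matrices have at most $3t$ columns. For fixed unit vectors $a,b$, the quantity $a'E^hb$ is an average of $n/4$ independent centered variables with bounded sub-exponential norm. Let $P_V$ be the projection onto a fixed subspace $V$ of dimension at most $3n$. Bernstein's inequality and $1/4$-nets give
\begin{equation}\label{eq:proj}
\|P_VE^h\|\le C\sqrt{(\dim V+t)/n}\quad\text{with probability at least }1-e^{-5t}.
\end{equation}

We claim that $\|E^1\|\le C\sqrt{(gk+t)/n}$ with probability at least $1-2e^{-5t}$. If $gk\le n$, this is \eqref{eq:proj}. Otherwise, the data matrices of $w_{i,T}$ and $(\epsilon_i,x_{i,J})$ have independent centered sub-Gaussian rows. Their norms are at most $C\sqrt{gk}$ and $C\sqrt n$, each with probability at least $1-e^{-5n}$. Then $\|\hat\Gamma^1\|\le C\sqrt{gk/n}$, and the claim follows from $\|\Gamma\|\le9$.

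Now expand
\[
\pscal{\hat\Gamma^1a}{\hat\Gamma^2b}-\pscal{\Gamma a}{\Gamma b}
=\pscal{\Gamma a}{E^2b}+\pscal{E^1a}{\Gamma b}+\pscal{E^1a}{E^2b}.
\]
For the first two terms, use \eqref{eq:proj} with $V$ the range of $\Gamma$. For the third, condition on part 1 and use it with $V$ the range of $E^1$. For all $a,b$, the left side is then bounded in absolute value by
\[
C\sqrt{t/n}\,\big(\|\Gamma a\|\|b\|+\|a\|\|\Gamma b\|\big)+C\alpha\|a\|\|b\|,
\]
except with probability $5e^{-5t}$. Take a union bound over the at most $e^{3t}$ pairs $(T,J)$. Choosing $a,b$ among $(1,0)$, $(0,u)$ and $(0,v)$, and using H\ref{H2}, proves the lemma.
\end{proof}

We use the lemma in two ways, both allowed when $\eta\le1$.
\begin{itemize}
\item[(i)] For the family of all sets of at most $g$ groups, take $t=g\ell$. Then $\alpha=\kappa^2\eta$ and $\beta\le C\kappa^2\sqrt\eta$.
\item[(ii)] For a family indexed by the models of size at most $2s$, take $t=\bar s\ell$. Then $\beta\le C\kappa^2r\le C\kappa^2\sqrt\eta$.
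\end{itemize}
In either case, for $c_0$ small and $\Delta$ an $\bar s$-sparse vector, \eqref{eq:d1} and \eqref{eq:d2} yield
\begin{equation}\label{eq:quad}
\big|U_T(\theta)-U_T(\theta_\star)-\|\Psi_T\Delta\|^2\big|
\le C\beta(\|\Delta\|+\|\Delta\|^2)\le\frac{\kappa^2}8\|\Delta\|^2+\frac{C\beta^2}{\kappa^2}.
\end{equation}

Apply (i) to parts 3 and 4. The error in \eqref{eq:d2} is at most $\kappa^2/4$ on unit vectors. Comparing $\hat T_\delta$ with $T_\delta$ gives
\begin{equation}\label{eq:That}
\|\Psi_{\hat T_\delta}u\|^2\ge\kappa^2\|u\|^2/2,\qquad u\in\R^p_\delta,\quad|\delta|\le2s.
\end{equation}
Condition on those parts and apply (ii) to the family $\{\hat T_\delta\}$. The two events hold together with probability at least $1-2e^{-\bar s\ell}\ge1-p^{-s}$.

Taking $(\delta_\star,\theta_\star)$ as the competitor in $\mathcal D$, we obtain from \eqref{eq:quad} and \eqref{eq:That}
\[
\mathcal D(\delta,\theta)\ge\kappa^2\big(\tfrac38\|\Delta\|^2-Cr^2\big).
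\]
Next let $\delta=\delta_\star$. For any competitor $(\tilde\delta,\tilde\theta)$, the vector $\theta_\star-\tilde\theta$ is supported in $\delta_\star\cup\tilde\delta$. With $T=\hat T_{\delta_\star\cup\tilde\delta}$, the same inequalities give $U_T(\tilde\theta)\ge U_T(\theta_\star)-C\kappa^2r^2$. Applying \eqref{eq:quad} to $\theta$ as well, we get
\[
\mathcal D(\delta_\star,\theta)\le\kappa^2\big((L^2+1)\|\Delta\|^2+Cr^2\big).
\]

The prior probability of $\delta_\star$ is at least $e^{-1}p^{-2s}$. The cube in $\R^p_{\delta_\star}$ with center $\theta_\star$ and half-width $r/\sqrt s\ge p^{-1/2}$ has conditional prior probability at least $e^{-2}(2\pi p)^{-s/2}$. Since $s\ell\le n\kappa^2r^2$, the normalizing constant of $\Pi$ is at least $e^{-Cn\kappa^2r^2}$. Therefore, for $M$ large enough,
\[
\Pi(\|\Delta\|>Mr\mid z)\le e^{-(3M^2/8-C)n\kappa^2r^2}\le p^{-s}.
\]
This proves the theorem.\qed

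\subsection{Proof of Theorem \ref{thm:minimax}}\label{sec:pf:minimax}
It suffices to treat the two terms separately. In both constructions $w_i\sim\N(0,I_q)$, and $w_i^\circ\in\R^p$ collects the first coordinates of the first $p$ groups. In both, $\|\Psi\|\le1$ and the covariance of $(x_i,y_i)$ is at most $3I$. That of $(\epsilon_i,x_i)$ is then at most $9I$, as H\ref{H1} requires.

\subsubsection{The first term}
Let $(x_i,y_i)$ equal $(\kappa w_i^\circ,\kappa\theta'w_i^\circ)$ plus independent standard normal noise. The instruments are valid, and H\ref{H2} holds with $T_\delta=\delta$. The Kullback--Leibler divergence between the samples under $\theta$ and $\tilde\theta$ is $n\kappa^2\|\theta-\tilde\theta\|^2/2$.

Take $s$ disjoint intervals of $b=\lfloor p/s\rfloor\ge2000$ coordinates. Consider the vectors with one entry $R/\sqrt s$ in each interval and zeros elsewhere. A maximal family whose members differ in more than $s/2$ intervals has at least $(b/4)^{s/2}$ elements. Their mutual distances lie between $R$ and $\sqrt2R$. Fano's inequality with $R^2=cs\log(p/s)/(n\kappa^2)\le1$ gives the first term.

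\subsubsection{The second term}
Since $g\le n\kappa^2$, this term is dominated by the first when $k$ is bounded. We may therefore work in design (F), with $d=k-1$ larger than an absolute constant.

There are absolute constants $a_0,C_0>0$ and a matrix $D$ with $s$ columns and at most $s/2$ rows such that $\|D\|\le C_0$, and $\|Du\|\ge\|u\|/2$ for all $a_0s$-sparse $u$. This is the restricted isometry property of Gaussian matrices \cite{BDDW}; the second requirement is empty if $a_0s<1$. Let $F\in\R^{sd\times s}$ have independent $\N(0,1/(sd))$ entries, and put $\lambda=\kappa\max(4,2/\sqrt{a_0})$.

Define a block diagonal first stage as follows. On the first $s$ groups and regressors, the rows for $w^\circ$ form $\lambda D'D$ and the other $sd$ rows form $\lambda F$. Regressors $j>s$ are generated as in the first construction.

If $\delta\subset[s]$ and $|\delta|\le a_0s$, then $(D'D)_{\delta\delta}\succeq I/4$. If $|\delta|>a_0s$, the $|\delta|d$ rows of $F$ belonging to $\delta$ have smallest singular value at least $\sqrt{a_0}-5/\sqrt d\ge\sqrt{a_0}/2$, except with probability $2e^{-8s}$. Similarly $\|F\|\le2$. By a union bound, H\ref{H2} holds with probability at least $0.99$ over $F$, provided $L\ge L_0$. Increasing $L_0$ also ensures $\lambda\le1/2$.

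For $\theta\in\ker D\subset\R^s$ with $\|\theta\|\le1$, set $Q_\theta=(I_s,\theta)'(I_s,\theta)$, so that $\|Q_\theta\|\le2$. Let $(x_{i,[s]},y_i)$ equal $((\Psi'w_i)_{[s]},\theta'(\Psi'w_i)_{[s]})$ plus independent $\N(0,I-\lambda^2Q_\theta)$ noise. The instruments are again valid for $\theta$.

Let $V\in\R^{n\times sd}$ hold the instruments multiplied by $F$. Integrate out $F$. Given $W$, the matrix $(X_{[s]},y)$ is then Gaussian. Its mean does not depend on $\theta$, because $D\theta=0$, and its covariance is
\[
\Sigma_\theta=I+\lambda^2Q_\theta\otimes\Big(\frac{VV'}{sd}-I_n\Big)\succeq\frac12I.
\]
The sum of the two conditional divergences between $\theta$ and $\tilde\theta$ is
\[
\tfrac12\operatorname{tr}\big[(\Sigma_\theta-\Sigma_{\tilde\theta})\Sigma_{\tilde\theta}^{-1}(\Sigma_\theta-\Sigma_{\tilde\theta})\Sigma_\theta^{-1}\big]\le2\|\Sigma_\theta-\Sigma_{\tilde\theta}\|_F^2.
\]
We have $\|Q_\theta-Q_{\tilde\theta}\|_F^2\le6\|\theta-\tilde\theta\|^2$ and $\PE\|VV'/(sd)-I\|_F^2=n(n+1)/(sd)$. So the divergence between the two mixtures is at most $24\lambda^4n^2\|\theta-\tilde\theta\|^2/(sd)$.

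Take $R^2=cs^2d/(\lambda^4n^2)\le1$. The ball of radius $R$ in $\ker D$ contains an $R/8$-separated set of at least $8^{\lceil s/2\rceil}$ points. For $c$ small, Fano's inequality shows that any estimator errs by $R/16$ or more with average probability at least $0.6$. Discarding the values of $F$ that violate H\ref{H2} costs at most $0.01$. As $R^2$ is of order $sgk/(n\kappa^2)^2$, the theorem follows.\qed

\subsection{Proofs of Theorem \ref{thm:alg} and Proposition \ref{prop:easy}}\label{sec:pf:alg}
We start with a standard property of thresholding.

\begin{lemma}\label{lem:ht}
Let $j>s$, let $J$ be the set of $j$ coordinates kept by $\mathsf H_j(v)$, and let $B\supset J\cup\delta_\star$. Then
\[
\|\mathsf H_j(v)-\theta_\star\|\le\big(1+\sqrt{s/(j-s)}\big)\|(v-\theta_\star)_B\|.
\]
\end{lemma}
\begin{proof}
The left side is at most $\|(v-\theta_\star)_B\|+\|v_{\delta_\star\setminus J}\|$. Every entry of $v$ on $\delta_\star\setminus J$ is dominated by every entry on $J\setminus\delta_\star$, a set of at least $j-s$ elements. Hence $\|v_{\delta_\star\setminus J}\|^2\le\frac s{j-s}\|v_{J\setminus\delta_\star}\|^2\le\frac s{j-s}\|(v-\theta_\star)_B\|^2$.
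\end{proof}

\subsubsection{Proof of Theorem \ref{thm:alg}}
Work on the event of Lemma \ref{lem:dev} in case (i). Let $\theta$ be the current iterate. By \eqref{eq:d0} and \eqref{eq:quad},
\[
\big|U_T(\theta)-\|\Psi_T\Delta\|^2\big|\le\kappa^2(\|\Delta\|^2/8+C\eta)\qquad\text{for all }|T|\le g.
\]
By H\ref{H2}, some set $T^\circ$ of exactly $g$ groups has $\|\Psi_{T^\circ}\Delta\|\ge\kappa\|\Delta\|$. The selected set $T$ satisfies $U_T(\theta)\ge U_{T^\circ}(\theta)$. Consequently
\begin{equation}\label{eq:progress}
\|\Psi_T\Delta\|^2\ge\kappa^2\big(\tfrac34\|\Delta\|^2-C\eta\big).
\end{equation}

Let $\gamma=(L\kappa)^{-2}$ and $v=\theta+\gamma(\hat\Psi^1_T)'\hat m^2_T(\theta)$. Let $B$ be the union of $\delta_\star$, the support of $\theta$, and the coordinates kept by $\mathsf H_{s'}(v)$. Then $|B|\le s+2s'\le\bar s$. The matrix $G=\gamma(\Psi_T'\Psi_T)_{BB}$ satisfies $0\preceq G\preceq I$, so by \eqref{eq:progress},
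\[
\|(I-G)\Delta_B\|^2\le\|\Delta\|^2-\gamma\|\Psi_T\Delta\|^2\le\Big(1-\frac3{4L^2}\Big)\|\Delta\|^2+C\eta.
\]
By \eqref{eq:d1} and \eqref{eq:d2}, and for $c_0$ small,
\[
\|(v-\theta_\star)_B\|\le\|(I-G)\Delta_B\|+C\sqrt\eta\,(1+\|\Delta\|)
\le\Big(1-\frac1{4L^2}\Big)\|\Delta\|+C\sqrt\eta.
\]
The factor in Lemma \ref{lem:ht} is at most $1+1/(8L^2)$. The next error is therefore at most $(1-1/(8L^2))\|\Delta\|+C\sqrt\eta$. The initial error is at most one, so the final error is at most $1/n+C\sqrt\eta\le C\sqrt\eta$.\qed

\subsubsection{Proof of Proposition \ref{prop:easy}}
Define the norm $\|v\|_*=\max_{|B|\le5s}\|v_B\|$. Use \eqref{eq:proj} with $t=\bar s\ell$ and $T=\{j\}$, and take a union bound over $j$ and $J$. With probability at least $1-e^{-t}$,
\[
\max_j\sup_{\|\varphi\|\le1}\|(\hat\Psi^1_{\{j\}}-\Psi_{\{j\}})'\varphi\|_*\le\iota\eqdef C\sqrt{(k+s\ell)/n}.
\]
Let $\hat\varphi_j$ minimize $\|(\hat\Psi^1_{\{j\}})'\varphi-\kappa e_j\|_*$ over the unit ball, to accuracy $\iota$. This is a convex program, and H\ref{H3} gives $\|\Psi_{\{j\}}'\hat\varphi_j-\kappa e_j\|_*\le3\iota$. Let $\Lambda\in\R^{p\times q}$ be block diagonal with rows $\hat\varphi_j'$. Then $\|\Lambda\|\le1$ and
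\[
\|(\Lambda\Psi-\kappa I)_{BB}\|\le3\sqrt{5s}\,\iota\le\kappa/8\qquad\text{for }|B|\le5s.
\]
Condition on part 1, and apply \eqref{eq:proj} to part 2 with $V$ spanned by the rows of $\Lambda$ in $B$. With probability at least $1-e^{-t}$, for all such $B$,
\[
\|(\Lambda(\hat\Psi^2-\Psi))_{BB}\|+\|(\Lambda\xi^2)_B\|\le C\kappa\rho\le\kappa/8.
\]
Iterate $\theta\mapsto\mathsf H_{2s}(v)$ from zero, where $v=\theta+\kappa^{-1}\Lambda\hat m^2(\theta)$. We have $v-\theta_\star=(\kappa^{-1}\Lambda\hat\Psi^2-I)\Delta+\kappa^{-1}\Lambda\xi^2$. Lemma \ref{lem:ht} thus bounds the next error by $\|\Delta\|/2+C\rho$. Stop after $\lceil\log_2n\rceil$ steps.\qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{sec:pf:hard}
We convert a graph with a planted clique into a sample from \eqref{eq:hard}, with $S$ the clique. Two preliminary facts guide the construction. The graph has enough signal to produce $\Psi$, but it does not tell us where to put the much stronger correlations \eqref{eq:b}. So we give these correlations to \emph{every} vertex, and hide the vertices among many more slots. The vertices outside the clique then look like the slots whose Anderson--Rubin statistics are large by chance.

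The next lemma is a form of the rejection kernels of \cite{MW,BBH}. The step that multiplies by a random matrix and then restores isotropic noise is related to the rotations of \cite{BB19,BB20}.

\begin{lemma}\label{lem:kernel}
Let $P\ll Q$ have likelihood ratio $\mathcal L$, and let $0<\pi\le1/2$. Using at most $p+1$ draws from $Q$ and evaluations of $\mathcal L$, one can sample from a law $R$ such that
\[
d_{\rm TV}\big(\pi P+(1-\pi)R,\ Q\big)\le P(\mathcal L>1/\pi)+2^{-p}.
\]
\end{lemma}
\begin{proof}
Draw from $Q$ and accept with probability $(1-\pi\mathcal L)_+$. After $p$ rejections, return a fresh draw. Put $e=\int(\pi\mathcal L-1)_+\,\mathrm dQ\le P(\mathcal L>1/\pi)$. The acceptance probability is $1-\pi+e\ge1/2$, and an accepted draw has law $R_0=(Q-\pi P)_+/(1-\pi+e)$. Both $(1-\pi)R_0$ and $Q-\pi P$ are at $L^1$ distance $e$ from $(Q-\pi P)_+$. Since $d_{\rm TV}(R,R_0)\le2^{-p}$, the result follows.
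\end{proof}

\subsubsection{Parameters}
Recall $d$ and $m$ from Section \ref{sec:design}. Set
\[
N=\big\lceil s^2\min\{\ell,(\kappa^2\ell)^{-1/2}\}\big\rceil,\qquad\pi=p^{-\nu/4}.
\]
Since $sm\le g$, condition \eqref{eq:regime} implies
\begin{equation}\label{eq:N}
s=o(\sqrt N),\qquad(N+n)\kappa^2\ell=o(s^2),\qquad Nm=o(p\pi).
\end{equation}
Also $\ell\le(1+A)\log p$, and $n,p,q$ are polynomial in $N$. Fix $c_1\in(0,1)$ with $4\sqrt{c_1}(1+A)\le\nu/4$. Let $h^2=c_1\sqrt{\ell/d}$ in design (F), and $h^2=c_1\ell$ in design (U). Define
\[
\mu=\frac1{10\sqrt\ell},\qquad\sigma_x=\frac{\sqrt2\,\kappa}{\mu(s-1)},\qquad\sigma_y=\frac1{2\sqrt n},\qquad\vartheta=\frac{\sigma_yh\sqrt{md}}{\sqrt2\,\kappa}.
\]
In both designs $s\vartheta^2=smdh^2/(8n\kappa^2)$ lies between $c\eta$ and $\eta\le1$. The nonzero entries of \eqref{eq:b} are $\pm\sigma_yh$.

Let $P_1$ be the law of $\zeta=h\chi+Z$, where $\chi$ is uniform on $\{\pm1\}^d$ and $Z\sim\N(0,I_d)$. Its likelihood ratio with respect to $\N(0,I_d)$ is $\mathcal L_1(\zeta)=\prod_ie^{-h^2/2}\cosh(h\zeta_i)$. In design (F) we have $d\ge\ell$ and $h\le1$. Gaussian and chi-square tail bounds \cite{LM} give, with probability at least $1-2e^{-\ell}$,
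\[
\|\zeta\|^2-d\le h^2d+2h\sqrt{2d\ell}+2\sqrt{d\ell}+2\ell\le8\sqrt{d\ell}.
\]
On this event $\log\mathcal L_1\le h^2(\|\zeta\|^2-d)/2\le4c_1\ell$. In design (U), with the same probability, $\log\mathcal L_1\le h|\zeta|\le h(h+\sqrt{2\ell})\le4\sqrt{c_1}\,\ell$. In both cases $P_1(\mathcal L_1>1/\pi)\le2e^{-\ell}$. Lemma \ref{lem:kernel} provides $R_1$ with
\begin{equation}\label{eq:k1}
d_{\rm TV}\big(\pi P_1+(1-\pi)R_1,\ \N(0,I_d)\big)\le2p^{-2}+2^{-p}.
\end{equation}
Next let $P_2=\N(\mu\mathbf 1,I_4)$. Under $P_2$, the log likelihood ratio with respect to $\N(0,I_4)$ is $\N(2\mu^2,4\mu^2)$. It exceeds $\log2$ with probability at most $e^{-5\ell}$. The lemma provides $R_2$ with
\begin{equation}\label{eq:k2}
d_{\rm TV}\big(\tfrac12P_2+\tfrac12R_2,\ \N(0,I_4)\big)\le p^{-5}+2^{-p}.
\end{equation}

\subsubsection{The reduction}
The input is a graph on $[N]$. All auxiliary draws are independent.

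\emph{Step 1: moments of the response.} Draw a uniform permutation $\tau$ of $[p]$. Identify vertex $i$ with regressor $\tau(i)$, put $V=\tau([N])$, and give this regressor the slots
\[
B_{\tau(i)}=\{\tau(i),\tau(N+i),\ldots,\tau((m-1)N+i)\}.
\]
Draw $n_0\sim\operatorname{Bin}(p-sm,\pi)$, and abort if $sm+n_0<Nm$. Call the slots in $\tau([sm+n_0])$ \emph{marked}; they include all slots of vertices. For a marked slot $b$, draw uniform signs $\chi_b$ and then $\zeta_b\sim\N(h\chi_b,I_d)$. For an unmarked slot, draw $\zeta_b\sim R_1$. With $\zeta_0\sim\N(0,I_p)$, set
\[
\hat b=\sigma_y(\zeta_0,\zeta_1,\ldots,\zeta_p)\in\R^{p+pd}.
\]
For $j\in V$, let $f_j$ equal $\chi_b/\sqrt{md}$ on each slot $b\in B_j$ and zero elsewhere. The matrix $F\in\R^{pd\times V}$ with columns $f_j$ satisfies $F'F=I$.

\emph{Step 2: the first stage.} For each pair $\{i,j\}\subset V$, draw a vector from $P_2$ if the pair is an edge, and from $R_2$ otherwise. Use its coordinates as the entries $M_{ij},M_{ji},\tilde M_{ij},\tilde M_{ji}$ of matrices $M\in\R^{[p]\times V}$ and $\tilde M\in\R^{V\times V}$. Fill the remaining entries, including the diagonal ones, with standard normal variables. With $Z_1$ a standard Gaussian matrix, set
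\[
H=\begin{pmatrix}-M\\F\tilde M+(I-FF')Z_1\end{pmatrix}.
\]

\emph{Step 3: the sample.} Draw $X\in\R^{n\times p}$ and $y\in\R^n$ with standard normal entries. Abort unless $\sigma_x^2\|X_V\|^2<1/2$ and $\sigma_y^2\|y\|^2<1/2$. With $Z_2$ a standard Gaussian matrix, output $(y,X,W)$, where
\[
W=\sqrt2\,\kappa\,(X,0)+\sigma_xX_VH'+y\hat b'+\big(I_n-\sigma_x^2X_VX_V'-\sigma_y^2yy'\big)^{1/2}Z_2.
\]
The square root may be taken to be a Cholesky factor.

The reduction takes polynomial time. Step 1 aborts with probability $o(1)$, by \eqref{eq:N} and Chebyshev's inequality. So does Step 3, because $\|X_V\|^2=O_{\PP}(N+n)$, $\sigma_x^2(N+n)\to0$, and $\sigma_y^2\|y\|^2\to1/4$ in probability.

\subsubsection{The law of the output}
Suppose that the graph has law $\mathcal G(N,s)$, and let $S\subset V$ be its planted clique. Then $\Omega=(S,(B_j,f_j)_{j\in S})$ has the prior distribution of Section \ref{sec:design}. Let $\Psi$ and $\theta_\star$ be the corresponding parameters. We show that $(\Omega,y,X,W)$ is within $o(1)$ in total variation of a draw from the prior followed by $n$ draws from \eqref{eq:hard}.

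First replace the vectors drawn in Step 2 for the pairs not contained in $S$ by independent $\N(0,I_4)$ vectors. By \eqref{eq:k2}, this costs at most $N^2(p^{-5}+2^{-p})=o(1)$. Condition on the clique and on all the variables of Step 1. The entries of $M$ and $\tilde M$ are now independent normal variables of unit variance, whose means are the corresponding entries of $\mu(s-1)K_S$. Since $F'F=I$, the entries of $H$ are also independent normal with unit variance. Moreover, $\sigma_x\PE H$ consists of the columns indexed by $V$ of
\[
\sqrt2\,\kappa\begin{pmatrix}-K_S\\F_SK_S\end{pmatrix}=\Psi-\sqrt2\,\kappa\begin{pmatrix}I_p\\0\end{pmatrix},
\]
and the other columns of this matrix vanish. Given also $(X,y)$, the columns of $\sigma_xX_V(H-\PE H)'$ are independent $\N(0,\sigma_x^2X_VX_V')$ vectors. Unless the reduction aborts, $W$ thus has the conditional law of
\begin{equation}\label{eq:W}
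X\Psi'+y\hat b'+(I_n-\sigma_y^2yy')^{1/2}Z_2.
\end{equation}
At a further cost of $o(1)$, we may use \eqref{eq:W} whenever $\sigma_y^2\|y\|^2<1/2$. This expression depends on Step 1 only through $\Omega$ and $\hat b$. In particular, it no longer involves $V$.

Now condition on $\Omega$ alone. The $sm$ slots of $S$ are marked, and on them $\zeta_b\sim\N(h\chi_b,I_d)$. Given $n_0$, the other marked slots form a uniform subset of size $n_0$ of the remaining $p-sm$ slots. Up to the probability of aborting in Step 1, those slots are therefore marked independently with probability $\pi$. Their vectors $\zeta_b$ are then i.i.d.\ with law $\pi P_1+(1-\pi)R_1$. By \eqref{eq:k1} and \eqref{eq:b}, the conditional law of $\hat b$ is within $o(1)$ of $\N(\Psi\theta_\star,\sigma_y^2I)$. Also $\hat b$ is independent of $(X,y,Z_2)$.

Substitute this normal law in \eqref{eq:W}. Given $(\Omega,X,y)$, the columns of $W-X\Psi'-y(\Psi\theta_\star)'$ become independent $\N(0,I_n)$ vectors. This is exactly \eqref{eq:hard}.

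\subsubsection{Proof of part (a)}
Suppose that a polynomial-time selector has $|\hat\delta|\le C_1s$, and that for some $a>0$ the probability of $|\hat\delta\cap\delta_\star|\ge as$ does not tend to zero. Given a graph, run the reduction and then the selector, and put $J=\hat\delta\cap V$. Let $e(J)$ be the number of edges within $J$. Declare that a clique was planted if the reduction did not abort and
\[
e(J)\ge\frac12\binom{|J|}2+\frac{a^2s^2}{10}.
\]
For a fixed set $J$ of vertices, $e(J)$ has mean $\frac12\binom{|J|}2$ under $\mathcal G(N)$. Under $\mathcal G(N,s)$, given the clique, its mean is larger by $\frac12\binom{|J\cap S|}2$. Under either law, Hoeffding's inequality shows that all sets of at most $C_1s$ vertices deviate from their means by less than $a^2s^2/10$, except with probability
\[
2(N+1)^{C_1s}\exp\big(-a^4s^2/(25C_1^2)\big)=o(1).
\]
The type I error therefore tends to zero. Under $\mathcal G(N,s)$, the event $|J\cap S|\ge as$ makes the excess mean at least $a^2s^2/5$ for large $s$, and the test then rejects. By the preceding subsection, the probability of this event does not tend to zero. This contradicts the conjecture.

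\subsubsection{Proof of part (b)}
Given $\hat\theta$, put $\hat\delta=\{j:\hat\theta_j\ge a\vartheta/4\}$, and suppose that $\|\hat\theta-\theta_\star\|^2\le(1-a)s\vartheta^2$. Each $j\in\delta_\star\setminus\hat\delta$ contributes at least $(1-a/2)\vartheta^2$ to the squared error. Since $1-a\le(1-a/2)^2$, we get $|\hat\delta\cap\delta_\star|\ge as/2$. Each $j\in\hat\delta\setminus\delta_\star$ contributes at least $a^2\vartheta^2/16$, so $|\hat\delta|\le17s/a^2$. Apply part (a) to the selector that returns $\hat\delta$ when it has at most $17s/a^2$ elements, and the empty set otherwise.\qed

\end{document}
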